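# Adaptive Safety Filters under Tightly Bounded Random Disturbances Have Minimax Conservatism of Order $q^{3/2}\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much more an adaptive safety filter must intervene than a filter that knows the true parameter and acts at the same state. The plant is discrete-time, input-affine and linear in $q$ unknown parameters, with a bounded regressor. We assume a concave Lipschitz barrier with a strictly feasible robust certificate. We also assume random disturbances with enough mass near the boundary of their known support, as with uniform or truncated Gaussian noise. A set-membership filter then never violates safety, and its expected excess intervention over $T$ steps is $O(q^{3/2}\log T)$ for every nominal controller, without any excitation. For fixed state dimension and problem constants, this order is optimal in both $q$ and $T$. If the regressor may depend on an arbitrary measured signal, it remains optimal among filters that are allowed to fail with probability $1/4$. The upper bound rests on a dimension-free self-normalized inequality for membership sets.

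## 1 Introduction

A safety filter modifies a nominal input as little as possible while keeping the state in a safe set. Control Barrier Functions (CBFs) reduce this task to a constraint on the current input, in continuous time [3] and in discrete time [2]. When the model contains unknown parameters, the constraint has to be tightened, and online estimation is used to relax it again [12], [17].

Liu, Alan, Shi and De Schutter [11] develop this approach for discrete-time systems with bounded disturbances. In their design a robust certificate provides safety, and a separate estimator serves to reduce conservatism. They prove safety but do not quantify the reduction. Their margin scales with the parameter error bound, which need not vanish without excitation. Excitation is a difficult assumption here, because the nominal controller largely decides where the system goes.

Convergence rates for membership sets are mostly proved under excitation [4], [10], [19]. The closest result without it is due to Xu and Li [20], who obtain $O(\log T)$ regret for linear contextual bandits with a tight noise bound. A logarithmic dependence on the horizon is therefore not new. To our knowledge, the optimal dependence on the number of parameters has not been determined. Nor is it known whether insisting on zero violations costs more than accepting some risk.

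This paper answers both questions for concave Lipschitz barriers with a strictly feasible robust certificate and tightly bounded random disturbances. The contributions are as follows.

- We prove a self-normalized inequality that confines the membership set to an explicit ellipsoid along arbitrary closed-loop regressors (Theorem 2). It is a set-membership counterpart of the least-squares confidence ellipsoid of [1].
- We show that the set-membership filter has expected cumulative excess intervention $O(q^{3/2}\log T)$. Over an infinite horizon, its excess is above $\varepsilon$ on only $O(q^{3/2}\varepsilon^{-1}\log(1/\varepsilon))$ steps in expectation (Theorem 1).
- We prove matching lower bounds for every causal filter with failure probability at most $1/4$, on a plant whose regressor is a measured signal. For filters that never fail, the cumulative bound is also matched on a plant with no such signal (Theorem 4).

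The barrier is taken as given, and the dependence on the state dimension is not optimized. The benchmark filter is evaluated along the realized trajectory. Against the trajectory of an informed controller, safety alone can force linear regret [15].

Section 2 gives the setting and Section 3 the upper bound. Section 4 contains the estimation results and Section 5 the lower bounds. Section 6 gives two examples, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|e\|_M^2:=e^\top Me$, and $a_+:=\max\{a,0\}$. Logarithms are natural unless a base is shown. Differential entropy and mutual information are denoted by $\mathrm h$ and $\mathrm I$. All maps are Borel measurable.

### 2.2 System description

Consider the system

$$x_{t+1}=f_t(u_t;\theta^*)+w_t,\qquad f_t(u;\theta):=f_{\rm d}(x_t)-\Phi_t\theta+g(x_t)u, \tag{1}$$

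where $x_t\in\mathbb R^n$ and $\Phi_t:=\phi(x_t,r_t)^\top\in\mathbb R^{n\times q}$. The input lies in a compact convex set $\mathcal U\subset\mathbb R^m$. The signal $r_t$ is measured but cannot be altered by the filter. It may be a load or an operator command. The model of [11] is the case without $r_t$.

The constant parameter $\theta^*$ lies in a known polytope $\Theta$. The disturbance lies in a known polytope $\mathcal W$ with $0$ in its interior. We assume $\|\phi\|\le\bar\phi$ and set

$$\bar w:=\max_{w\in\mathcal W}\|w\|,\qquad D:=\bar\phi\operatorname{diam}\Theta .$$

Let $\mathcal F_t$ contain everything that has happened up to the choice of $u_t$, including any randomization. The signal $r_t$ and the nominal input $u_{{\rm nom},t}$ are arbitrary $\mathcal F_t$-measurable variables.

**Assumption 1 (Tight disturbance bound).** There is $\eta\in(0,1]$ such that, almost surely, the conditional law of each $w_t$ satisfies

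$$\mathbb P\big(\operatorname{dist}(w_t+d,\mathcal W)>\eta\|d\|\ \big|\ \mathcal F_t\big)\ge\frac{\eta\|d\|}{4\bar w}\qquad\text{for all }\|d\|\le4\bar w .$$

Independence, symmetry and zero mean are not required, and the filter will not need to know $\eta$. The next lemma covers uniform and truncated Gaussian disturbances.

**Lemma 1.** Let $\mathcal W$ contain the ball of radius $\underline w$ about $0$. If each $w_t$ has a conditional density of at least $p_0/\operatorname{vol}\mathcal W$ on $\mathcal W$, then Assumption 1 holds with $\eta=\min\{p_0/2,\ \underline w/(16n\bar w)\}$.

### 2.3 Robust safe control

Let $B:\mathbb R^n\times\Theta\to\mathbb R$ be a barrier function, and let $\alpha:\mathbb R\to\mathbb R$ satisfy $\alpha(b)\le b$ for $b\ge0$. As in [11], the barrier may depend on a point estimate $\hat\theta_t\in\Theta$, where $\hat\theta_{t+1}$ is available when $u_t$ is chosen. Write $B_t:=B(\cdot,\hat\theta_t)$. Safety means $B_t(x_t)\ge0$ for all $t$.

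The barrier condition for the model $\theta$ is $h_t(u;\theta)\ge0$, where

$$h_t(u;\theta):=\min_{w\in\mathcal W}B_{t+1}\big(f_t(u;\theta)+w\big)-B_t(x_t)+\alpha\big(B_t(x_t)\big).$$

**Assumption 2 (Robust certificate).** The function $B$ is concave and $L$-Lipschitz in $x$, and $B_0(x_0)\ge0$. There is $\kappa>0$ such that, whenever $B_t(x_t)\ge0$, some $\bar u_t\in\mathcal U$ satisfies $h_t(\bar u_t;\theta)\ge\kappa$ for all $\theta\in\Theta$.

**Remark 1.** The certificate of [11, Definition 4] supplies such an input. In the notation of that paper, its margin covers the disturbance, the model mismatch and the estimate increment, with $\bar\delta_\theta\bar\varepsilon_\theta/\gamma+\bar\delta_\theta^2/(2\gamma)$ to spare. Concavity is the condition used in [11, Section 3.3] to make the filter a convex program.

### 2.4 Online parameter estimation

The membership set is defined by $\Theta_0=\Theta$ and

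$$\Theta_{t+1}=\{\theta\in\Theta_t\mid x_{t+1}-f_t(u_t;\theta)\in\mathcal W\}.$$

It always contains $\theta^*$. For the analysis, define the error set $\mathcal E_t:=\Theta_t-\theta^*$ and the *prediction width* $\rho_t$. They satisfy

$$\mathcal E_{t+1}=\{e\in\mathcal E_t\mid w_t+\Phi_te\in\mathcal W\},\qquad \rho_t:=\max_{e\in\mathcal E_t}\|\Phi_te\|\le D. \tag{2}$$

The width can be small even when $\Theta_t$ is large.

## 3 Conservatism of robust adaptive safe control

### 3.1 Problem formulation

A *filter* is any causal, possibly randomized, rule for choosing $u_t\in\mathcal U$ without access to $\theta^*$. Its benchmark is the known-parameter input

$$u_t^*:=\arg\min\{\|u-u_{{\rm nom},t}\|\mid u\in\mathcal U,\ h_t(u;\theta^*)\ge0\}.$$

**Definition 1 (Conservatism).** The *excess intervention* is $\Delta_t:=\|u_t-u_{{\rm nom},t}\|-\|u_t^*-u_{{\rm nom},t}\|$. We set

$$\mathcal R_T:=\sum_{t<T}(\Delta_t)_+,\qquad N_\varepsilon:=\#\{t\ge0\mid\Delta_t>\varepsilon\}.$$

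The objective is to find the smallest order of these quantities that is compatible with safety.

### 3.2 The set-membership filter

Consider the filter that enforces the barrier condition for every unfalsified model:

$$u_t=\arg\min\{\|u-u_{{\rm nom},t}\|\mid u\in\mathcal U,\ h_t(u;\theta)\ge0\ \ \forall\theta\in\Theta_t\}. \tag{3}$$

**Theorem 1 (Safety and conservatism).** Let Assumption 2 hold, and set $K:=L\operatorname{diam}(\mathcal U)/\kappa$.

(i) For every disturbance sequence in $\mathcal W$ and every $t$, problem (3) is feasible, $B_t(x_t)\ge0$, and $0\le\Delta_t\le K\rho_t$.

(ii) If Assumption 1 also holds, there is a constant $C$, depending only on $n$ and $\eta$, such that for all $0<\varepsilon\le K\bar w$ and $T\ge1$,

$$\mathbb E N_\varepsilon\le C\,q^{3/2}\,\frac{K\bar w}{\varepsilon}\log\Big(2+\frac{KD}{\varepsilon}\Big), \tag{4}$$

$$\mathbb E\mathcal R_T\le CKq^{3/2}\Big[\bar w\log\Big(2+\frac{DT}{\bar w\,q^{3/2}}\Big)+D\log\Big(2+\frac D{\bar w}\Big)\Big]. \tag{5}$$

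The proofs of Lemma 1 and Theorem 1 are in Appendix A.

**Remark 2.** By (4), $\Delta_t\to0$ almost surely. If the nominal inputs lie in $\mathcal U$, the projection inequality gives $\|u_t-u_t^*\|^2\le2\operatorname{diam}(\mathcal U)\Delta_t$. In that case $u_t-u_t^*\to0$, whether or not $\theta^*$ is identified.

### 3.3 Practical implementation

If $B_{t+1}$ is a minimum of finitely many affine functions, the barrier constraint in (3) consists of one linear inequality per function. Each is computed by linear programs over $\Theta_t$ and $\mathcal W$.

Only samples that change $\Theta_t$ need to be stored, and a change requires $\operatorname{dist}(w_t,\partial\mathcal W)\le\rho_t$. If the conditional disturbance densities are also uniformly bounded above, this event has conditional probability $O(\rho_t)$. The bound on $\mathbb E\sum_{t<T}\rho_t$ in Appendix A then shows that $O(q^{3/2}\log T)$ samples are stored in expectation.

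## 4 Online estimation without excitation

The results of this section use only (2) and Assumption 1. Starting from an $\mathcal F_0$-measurable matrix $M_0\succ0$, define

$$\omega_t:=\frac{\|\Phi_tM_t^{-1/2}\|}{4\bar w},\quad \mu_t:=\min\{1,\omega_t\},\quad Z_t:=\frac{\Phi_t}{4\bar w\,\omega_t},\quad M_{t+1}:=M_t+\mu_tZ_t^\top Z_t, \tag{6}$$

with $Z_t=0$ if $\Phi_t=0$. For $\omega_t\le1$, this is the least-squares information update with a weight proportional to $1/\omega_t$. The weighting is that of online $\ell_1$ Lewis weights [18], and a similar update appears in [6].

Since $\det M_{t+1}\ge(1+\mu_t)\det M_t\ge2^{\mu_t}\det M_t$, we have

$$S_t:=\sum_{i<t}\mu_i\le\log_2\frac{\det M_t}{\det M_0}. \tag{7}$$

**Theorem 2 (Self-normalized bound).** Let Assumption 1 hold, and let $\Phi_t$ be any $\mathcal F_t$-measurable matrices. There is $C_0\ge1$, depending only on $n$ and $\eta$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$ given $\mathcal F_0$,

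$$\|e\|_{M_t}^2\le2\|e\|_{M_0}^2+C_0\big(S_t+\log^2(1/\delta)\big)$$

holds simultaneously for all $t$ and all $e\in\mathbb R^q$ such that $w_i+\Phi_ie\in\mathcal W$ for every $i<t$.

The proof is in Appendix B. It combines the potential of the second-order perceptron [7] with a population of predictors that branch at their possible mistakes, an idea from [5]. Each predictor also bets that the next disturbance will not falsify it.

**Theorem 3 (Total prediction width).** Let Assumption 1 hold for system (1). For $\varepsilon>0$, define

$$\Lambda(\varepsilon):=\sum_{t=0}^\infty\min\{\rho_t,4\bar w\}\,\mathbf 1\{\rho_t>\varepsilon\}.$$

There is $C_1$, depending only on $n$ and $\eta$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\Lambda(\varepsilon)\le C_1\bar w\,q^{3/2}\big[\log(2+D/\varepsilon)+\log(1/\delta)\big].$$

Moreover, $\mathbb E\Lambda(\varepsilon)\le C_1\bar w\,q^{3/2}\log(2+D/\varepsilon)$.

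The proof is in Appendix C. It applies Theorem 2 in stages, so that $\mathcal E_t$ stays in an $M_t$-ball of radius $O(\sqrt q)$. Each counted step then contributes $O(\bar w\sqrt q\,\mu_t)$, and the weights $\mu_t$ sum to $O(q\log(2+D/\varepsilon))$.

**Remark 3.** The exponent $3/2$ also appears in stochastic geometry. The zero cell of an isotropic Poisson hyperplane tessellation of $\mathbb R^q$ has asymptotically $\sqrt{2\pi/3}\,q^{3/2}$ facets on average [8]. That model corresponds to independent isotropic regressors. Theorem 3 gives the same exponent for regressors chosen by arbitrary feedback.

## 5 Inherent conservatism

This section shows that the orders in Theorem 1 cannot be improved, even by a filter that knows the disturbance law.

**Definition 2 (Risk).** The *risk* of a filter on the horizon $T$ is the supremum, over $\theta^*\in\Theta$ and all causal signals $r$, of the probability that $B_t(x_t)<0$ for some $t\le T$.

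Let $\Theta=[-q^{-1/2},q^{-1/2}]^q$, $\mathcal U=[0,3]$, $B=x$, $\alpha(b)=b$, $x_0=0$ and $u_{{\rm nom},t}=0$. Consider the scalar plant

$$x_{t+1}=-r_t^\top\theta^*+u_t+w_t,\qquad\|r_t\|\le1, \tag{8}$$

and the planar plant without a measured signal,

$$x_{t+1}=-\psi(\xi_t)^\top\theta^*+u_t+w_t,\qquad\xi_{t+1}=w_t',\qquad\xi_0=0,\qquad\|\psi\|\le1. \tag{9}$$

All disturbances are independent and uniform on $[-1,1]$. Both plants satisfy Assumptions 1 and 2 with $K=3$ and $D=2$, and with $\bar w$ and $\eta$ independent of $q$.

**Theorem 4 (Inherent conservatism).** There are universal constants $c,\varepsilon_0>0$ such that the following hold for every $q\ge1$.

(i) Let $0<\varepsilon\le\varepsilon_0$ and $T\ge q^{3/2}\varepsilon^{-1}\log(1/\varepsilon)$. For every filter for (8) with risk at most $1/4$ on the horizon $T$, there are $\theta^*\in\Theta$ and a causal signal such that

$$\mathbb E\,\#\{t<T\mid\Delta_t>\varepsilon\}\ge c\,q^{3/2}\varepsilon^{-1}\log(1/\varepsilon).$$

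In particular, if $T\ge q^{3/2}/\varepsilon_0^2$, the choice $\varepsilon=(q^{3/2}/T)^{1/2}$ gives $\mathbb E\mathcal R_T\ge\frac c2q^{3/2}\log(T/q^{3/2})$.

(ii) There is a smooth $\psi$, depending only on $q$, with the following property. For $T\ge4q^{3/2}$ and every filter for (9) with risk zero, some $\theta^*\in\Theta$ gives

$$\mathbb E\mathcal R_T\ge\tfrac1{100}\,q^{3/2}\log(T/q^{3/2}).$$

The proof is in Appendix D, where no attempt is made to optimize the constants. Together with (5), part (i) shows that for $T\ge q^{3/2}/\varepsilon_0^2$ the minimax value of $\mathbb E\mathcal R_T$ for (8) has order $q^{3/2}\log(T/q^{3/2})$ at every risk level in $[0,1/4]$.

**Remark 4.** In part (i), the signal points towards a decoy parameter drawn from the posterior. The filter cannot tell the decoy from the truth and must guard against it, while the resulting data carry little information. The use of posterior samples follows [14]. A related effect of adaptive regressors on confidence intervals under Gaussian noise is proved in [9].

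## 6 Examples

### 6.1 An unidentifiable parameter

Take (8) with $q=2$ and $r_t=(1,0)^\top$. The second parameter never enters the data, so $\max_{\theta\in\Theta_t}\|\theta-\hat\theta_t\|\ge1/\sqrt2$ for every estimator. The online condition of [11, Theorem 2] therefore keeps a parameter margin of at least $1/\sqrt2$ at every step. The filter (3) has $\Delta_t\to0$ and $\mathbb E\mathcal R_T=O(\log T)$.

### 6.2 A loose disturbance bound

Take (8) with $q=1$, $\theta^*=0$ and $r_t=1/2$. Keep $\mathcal W=[-1,1]$, but let the actual disturbances lie in $[-1/2,1/2]$. No parameter is ever falsified. A filter that is safe for all parameters and all disturbances in $\mathcal W$ must use $u_t\ge3/2$, so $\mathcal R_T\ge T/2$. Assumption 1 therefore cannot be dropped.

## 7 Conclusions and future work

Under a tight random disturbance bound and a concave, strictly feasible robust certificate, the minimax cumulative conservatism of adaptive safety filtering has order $q^{3/2}\log T$, with the other problem constants fixed. The set-membership filter attains this order without probing or tuning. When arbitrary measured signals drive the regressor, accepting a risk of $1/4$ does not improve the order. Open questions include the sharp dependence on $n$, drifting parameters, and the optimal order at positive risk for plants without measured signals.

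## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $0<\|d\|\le4\bar w$. A chord of $\mathcal W$ parallel to $d$ has length $l\le2\bar w$. Translation by $d$ moves a part of length $\min\{l,\|d\|\}\ge l\|d\|/(4\bar w)$ out of $\mathcal W$. Hence at least a fraction $\|d\|/(4\bar w)$ of the volume leaves $\mathcal W$.

Put $a:=\eta\|d\|/\underline w$, so that $na\le\|d\|/(16\bar w)\le1/4$. The points within distance $\eta\|d\|$ of $\mathcal W$ lie in $(1+a)\mathcal W$. Those outside $\mathcal W$ therefore have relative volume at most $(1+a)^n-1\le2na\le\|d\|/(8\bar w)$. Subtracting, the event in Assumption 1 has probability at least $p_0\|d\|/(8\bar w)$. ∎

**Proof of Theorem 1.** Suppose $B_t(x_t)\ge0$. Then $\bar u_t$ is feasible for (3). Since $\theta^*\in\Theta_t$, we have $h_t(u_t;\theta^*)\ge0$. This gives $B_{t+1}(x_{t+1})\ge0$ and $\Delta_t\ge0$, and safety follows by induction.

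For $\theta\in\Theta_t$, the Lipschitz bound gives $h_t(u_t^*;\theta)\ge-L\rho_t$. Put $\lambda:=L\rho_t/(L\rho_t+\kappa)$. Since $h_t$ is concave in $u$,

$$h_t\big((1-\lambda)u_t^*+\lambda\bar u_t;\theta\big)\ge-(1-\lambda)L\rho_t+\lambda\kappa=0 .$$

This input is feasible for (3), so $\Delta_t\le\lambda\operatorname{diam}\mathcal U\le K\rho_t$. This proves (i).

If $\Delta_t>\varepsilon$, then $\rho_t>\varepsilon/K$. Thus $N_\varepsilon\le(K/\varepsilon)\Lambda(\varepsilon/K)$, and Theorem 3 gives (4). For any $a>0$, separate the steps with $\rho_t\le a$ and those with $\rho_t>4\bar w$ to obtain

$$\sum_{t<T}\rho_t\le aT+\Lambda(a)+\frac D{4\bar w}\Lambda(4\bar w).$$

Taking $a=\bar wq^{3/2}/T$ and applying Theorem 3 gives (5). ∎

## Appendix B. Proof of Theorem 2

Rescale $\Phi_t$ and $w_t$ so that $4\bar w=1$. Then $\Phi_t=\omega_tZ_t$ and $\|Z_tM_t^{-1/2}\|\le1$. Say that $e$ *survives* step $t$ if $w_t+\Phi_te\in\mathcal W$, and write $z_t:=Z_te$. Since $\operatorname{diam}\mathcal W\le1/2$, survival implies

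$$\omega_t\|z_t\|\le1/2. \tag{10}$$

Steps 1–3 fix a scale $s\ge2$ and bound the total weight $\mu_t$ of the steps with $\|z_t\|\ge s$.

**Step 1: A potential.** For $b\in\mathbb R^q$, define a prediction of $z_t$ and a potential by

$$\hat z_t(b):=Z_tM_t^{-1}b,\qquad\Psi_t(b,e):=b^\top e-\tfrac12b^\top M_t^{-1}b\le\tfrac12\|e\|_{M_t}^2 .$$

Because $M_{t+1}\succeq M_t$ and $\|Z_tM_t^{-1/2}\|\le1$, every $v\in\mathbb R^n$ satisfies

$$\Psi_{t+1}(b+Z_t^\top v,e)\ge\Psi_t(b,e)+v^\top\big(z_t-\hat z_t(b)\big)-\tfrac12\|v\|^2. \tag{11}$$

In particular, $\Psi_{t+1}(b,e)\ge\Psi_t(b,e)$.

Let $\mathcal V$ consist of the $2n$ signed coordinate vectors of length $\eta s/(2\sqrt n)$. Call $b$ *wrong* at step $t$ if $\|z_t-\hat z_t(b)\|\ge\eta s/2$. In that case some coordinate of the error has magnitude at least $\eta s/(2\sqrt n)$. By (11), some $v\in\mathcal V$ then increases the potential by at least $\eta^2s^2/(8n)$. With

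$$\lambda:=\frac{8n\log(8ns^3)}{\eta^2s^2},$$

this increase multiplies $\exp(\lambda\Psi)$ by at least $8ns^3$.

**Step 2: A supermartingale.** We construct a finite list of weighted points $(b,\pi)$ that does not depend on $e$. It starts as the single pair $(0,1)$. Put $p_t:=\eta s\mu_t/2$.

A point $b$ *bets* at step $t$ if $\|\hat z_t(b)\|\ge s/2$ and $\omega_t\|\hat z_t(b)\|\le1$. It *loses* the bet if

$$\operatorname{dist}\big(w_t+\omega_t\hat z_t(b),\mathcal W\big)>\eta\omega_t\|\hat z_t(b)\|.$$

By Assumption 1, a bet is lost with conditional probability $P\ge\eta\omega_ts/2\ge p_t$. Replace each pair $(b,\pi)$ by

- the pair $(b,\pi)$, if $b$ does not bet;
- the pair $(b,(1+p_t/2)\pi)$, if $b$ bets and does not lose;
- the $2n$ pairs $(b+Z_t^\top v,\ \pi/(4n))$ with $v\in\mathcal V$, if $b$ loses.

In all three cases, also add the $2n$ *extra* pairs $(b+Z_t^\top v,\ \pi\mu_t/(2ns^2))$ with $v\in\mathcal V$.

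A bet multiplies the weight in conditional expectation by $(1+p_t/2)(1-P)+P/2\le1$. The extra pairs add a fraction $\mu_t/s^2$. Thus, if $\Pi_t$ denotes the total weight, $\Pi_t\exp(-S_t/s^2)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-\delta/s$ given $\mathcal F_0$,

$$\log\Pi_t\le S_t/s^2+\log(s/\delta)\qquad\text{for all }t. \tag{12}$$

**Step 3: Growth along surviving errors.** Let $G_t(e):=\sum\pi\exp(\lambda\Psi_t(b,e))$, summed over the list at time $t$. We claim that if $e$ survives step $t$, then

$$G_{t+1}(e)\ge\big(1+\tfrac12p_t\mathbf 1\{\|z_t\|\ge s\}\big)G_t(e). \tag{13}$$

By (10), $\|z_t\|\ge s$ implies $p_t\le1/4$. We check (13) for each term, writing $\hat z=\hat z_t(b)$.

- If $b$ bets and does not lose, its term grows by a factor of at least $1+p_t/2$.
- If $b$ loses, then $w_t+\omega_tz_t\in\mathcal W$ forces $\|z_t-\hat z\|>\eta\|\hat z\|\ge\eta s/2$. So $b$ is wrong, and one of its replacements contributes a factor of at least $8ns^3/(4n)\ge2$.
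- If $b$ does not bet, its own term does not decrease. Suppose also that $\|z_t\|\ge s$. Either $\|\hat z\|<s/2$, or $\omega_t\|\hat z\|>1$ and hence $\|\hat z\|>2\|z_t\|$ by (10). In both cases $b$ is wrong. One extra pair then contributes an additional factor of at least $8ns^3\mu_t/(2ns^2)=4s\mu_t\ge p_t/2$.

This proves (13).

Now let $e$ survive all steps before $t$, and put

$$R:=\|e\|_{M_t},\qquad k_s:=\sum_{i<t}\mu_i\mathbf 1\{\|z_i\|\ge s\}.$$

We have $G_0=1$, $G_t\le\Pi_t\exp(\lambda R^2/2)$, and $\log(1+p/2)\ge p/4$ for $0\le p\le1$. On the event (12), iterating (13) gives

$$\frac{\eta s}8k_s\le\frac{4n\log(8ns^3)}{\eta^2s^2}R^2+\frac{S_t}{s^2}+\log s+\log\frac1\delta .$$

Since $\|z_i\|\le\|e\|_{M_i}\le R$, we have $k_s=0$ for $s>R$. For $s\le R$, use $\log s\le(R^2/s^2)\log s$ and multiply by $32s/\eta$:

$$4s^2k_s\le\frac{160\,n\log(8ns^3)}{\eta^3s}R^2+\frac{32}{\eta s}S_t+\frac{32s}\eta\log\frac1\delta. \tag{14}$$

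**Step 4: Summing over scales.** Let $s_j:=2^js_0$, where $s_0=s_0(n,\eta)\ge2$ is so large that

$$\sum_{j\ge0}\frac{160\,n\log(8ns_j^3)}{\eta^3s_j}\le\frac14 .$$

Then also $\sum_j32/(\eta s_j)\le1$. With probability at least $1-\sum_j\delta/s_j\ge1-\delta$, the bound (12) holds at every scale $s_j$. Using (6), (14) and $\sum_{s_j\le R}s_j\le2R$, we obtain

$$R^2-\|e\|_{M_0}^2=\sum_{i<t}\mu_i\|z_i\|^2\le s_0^2S_t+\sum_j4s_j^2k_{s_j}\le(s_0^2+1)S_t+\frac{R^2}4+\frac{64R}\eta\log\frac1\delta .$$

The last term is at most $R^2/4+(64/\eta)^2\log^2(1/\delta)$. Rearranging proves the theorem with $C_0=2\max\{s_0^2+1,(64/\eta)^2\}$. ∎

## Appendix C. Proof of Theorem 3

Rescale so that $4\bar w=1$. Assume $\varepsilon<D$, since otherwise $\Lambda(\varepsilon)=0$. Call step $t$ *active* if $\rho_t>\varepsilon$, which is an $\mathcal F_t$-measurable event. Put $A:=4C_0$.

**Stages.** A stage starts at a stopping time $\tau$ with an $\mathcal F_\tau$-measurable matrix $M$ such that $\max_{e\in\mathcal E_\tau}\|e\|_M^2\le Aq$. The first stage uses $M=Aq(\operatorname{diam}\Theta)^{-2}I$.

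Within a stage, run (6) from $M_\tau=M$ with the regressors $\Phi_t\mathbf 1\{\rho_t>\varepsilon\}$. The stage ends at the first time $t$ at which one of the following occurs.

- *Failure:* $\max_{e\in\mathcal E_t}\|e\|_{M_t}^2>4Aq$. The next stage reuses $M$, which is valid because $\mathcal E_t\subseteq\mathcal E_\tau$.
- *Success:* there is no failure and $\sum_{\tau\le i<t}\mu_i\ge3q$. The next stage uses $M_t/4$, which is valid because there is no failure.

A stage may also last forever. In every case, its weights $\mu_i$ sum to at most $4q$.

Apply Theorem 2 from time $\tau$ with $\delta=\mathrm e^{-2}$. Its bound is at most $2Aq+C_0(4q+4)\le4Aq$. Each stage therefore fails with conditional probability at most $\mathrm e^{-2}$.

**Cost of a stage.** On an active step of a stage, no failure has yet occurred in that stage, so

$$\varepsilon<\rho_t\le2\sqrt{Aq}\,\omega_t. \tag{15}$$

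Hence $\min\{\rho_t,1\}\le2\sqrt{Aq}\,\mu_t$. Each stage contributes at most $8\sqrt A\,q^{3/2}$ to $\Lambda(\varepsilon)$.

**Number of successes.** By (7), a success multiplies the determinant of the starting matrix by at least $2^{3q}4^{-q}=2^q$.

By (15), $\operatorname{tr}(Z_t^\top Z_t)\le4nAq\bar\phi^2/\varepsilon^2$. A stage thus adds at most $X:=16nAq^2\bar\phi^2/\varepsilon^2$ to the trace. The first matrix has trace at most $X$ because $\varepsilon<D$. Since $(X+X)/4\le X$, every starting matrix has trace at most $X$.

After $k$ successes, the inequality $(\det M)^{1/q}\le\operatorname{tr}(M)/q$ gives $2^kAq(\operatorname{diam}\Theta)^{-2}\le X/q$. Therefore

$$k\le k^*:=\log_2(16nD^2/\varepsilon^2).$$

**Number of stages.** Let $J$ be the number of stages that start. If $J>j\ge k^*$, at least $j-k^*$ of the first $j$ stages failed. A union bound over their positions gives

$$\mathbb P(J>j)\le2^j\mathrm e^{-2(j-k^*)}\le\mathrm e^{2k^*-j}.$$

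Thus $J\le2k^*+1+\log(1/\delta)$ with probability at least $1-\delta$, and $\mathbb EJ\le2k^*+3$. Since $\Lambda(\varepsilon)\le8\sqrt A\,q^{3/2}J$, undoing the rescaling completes the proof. ∎

## Appendix D. Proof of Theorem 4

We use two published facts.

- A log-concave probability density on $\mathbb R$ with mean $0$ and variance $1$ is bounded by $1$ [13, Lemma 5.5].
- Urysohn's inequality [16] states that the mean of the support function of a convex body $E$ over the unit sphere is at least $\operatorname{vrad}E$, the radius of the ball with the same volume.

**Lemma 2.** If $w$ is uniform on $[-1,1]$ and $d$ is independent of $w$ with $\mathbb Ed^2\le\sigma^2$, then $\mathrm h(w+d)\le\log2+5\sigma/4$.

*Proof.* Direct integration gives $\mathbb E[(|w+d|-1)_+\mid d]\le d^2/4$. Entropy is at most the cross-entropy against the density $\exp(-(|y|-1)_+/\sigma)/(2+2\sigma)$. This is at most $\log(2+2\sigma)+\sigma/4$. ∎

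**Lemma 3.** Let $\zeta,\tilde\zeta\in\mathbb R^k$ be independent copies of a log-concave vector with mean $0$ and identity covariance. Put $v:=\tilde\zeta/\|\tilde\zeta\|$ and $G:=v^\top(\tilde\zeta-\zeta)$. Then

$$\mathbb P\big(10^{-4}\sqrt k\le G\le200\sqrt k\big)\ge0.45 .$$

*Proof.* Since $\mathbb E|G|\le2\sqrt k$, the upper bound fails with probability at most $0.01$. Given $\tilde\zeta$, the variable $v^\top\zeta$ is log-concave with mean $0$ and variance $1$.

Suppose $k<18000$. Since $G\ge\|\tilde\zeta\|-\|\zeta\|$, we have $\mathbb P(G\ge0)\ge1/2$. The density bound gives $\mathbb P(0\le G<10^{-4}\sqrt k)\le0.02$.

Suppose $k\ge18000$. Each coordinate of $\tilde\zeta$ has magnitude at most $1/20$ with probability at most $0.1$. By Markov's inequality, with probability at least $0.8$ more than half of the coordinates exceed $1/20$ in magnitude, and then $\|\tilde\zeta\|\ge\sqrt k/30$. Chebyshev's inequality gives $\mathbb P(v^\top\zeta>\sqrt k/60)\le0.2$. Hence $\mathbb P(G\ge\sqrt k/60)\ge0.6$. ∎

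In both parts we draw the true parameter $\theta$ uniformly from $\Theta$. A lower bound on the average then holds for some fixed $\theta^*$.

For (9), write $r_t=\psi(\xi_t)$. The observation $y_t:=u_t-x_{t+1}=r_t^\top\theta-w_t$ does not depend on the input, and safety is violated exactly when $y_t>u_t$. Moreover, $u_t^*=1+r_t^\top\theta$ and $\Delta_t=u_t-u_t^*$.

Suppose the regressors are generated from past regressors, past observations and independent randomness. Given their history $H_t:=(r_i,y_i)_{i<t}$, the posterior is then uniform on $\Theta_t$. Consequently

$$\mathrm I(\theta;H_t)=\mathbb E\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta_t}. \tag{16}$$

### D.1 Proof of part (i)

Set $\varepsilon_0:=10^{-11}$ and

$$k:=\lceil q/2\rceil,\qquad\sigma:=\frac{10^5\varepsilon}{\sqrt k},\qquad\ell:=\Big\lceil\frac1{2\varepsilon}\Big\rceil,\qquad J:=\big\lceil10^{-8}q^{3/2}\log(1/\varepsilon)\big\rceil .$$

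Then $\ell\le1/\varepsilon$ and $J\ell\le T$. Divide the first $J\ell$ steps into blocks $j=0,\dots,J-1$ of length $\ell$.

**The signal.** At the start of a block, let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$. Call the block *good* if $\lambda_k\ge\sigma^2$. Outside good blocks, use $r=0$.

In a good block, let the rows of $Q\in\mathbb R^{k\times q}$ be the first $k$ unit eigenvectors, each divided by its $\sqrt{\lambda_i}$. Then $Q\Sigma Q^\top=I$ and $\|Q\|\le1/\sigma$. Draw a fresh posterior sample $\tilde\theta$. Throughout the block, use

$$r=\sigma Q^\top\frac{Q(\tilde\theta-\bar\theta)}{\|Q(\tilde\theta-\bar\theta)\|}. \tag{17}$$

This vector satisfies $\|r\|\le1$ and $r^\top\Sigma r=\sigma^2$. Apply Lemma 3 to $Q(\theta-\bar\theta)$ and $Q(\tilde\theta-\bar\theta)$. With conditional probability at least $0.45$, the gap $\gamma:=r^\top(\tilde\theta-\theta)$ satisfies

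$$10\varepsilon\le\gamma\le2\cdot10^7\varepsilon. \tag{18}$$

**Most blocks are good.** Given the history, $r$ is independent of $\theta$. By subadditivity of entropy and Lemma 2, each block adds at most $5\sigma\ell/4\le2\cdot10^5/\sqrt q$ to (16).

Suppose block $j$ is not good. The Gaussian maximizes entropy for a given covariance, and $\operatorname{vol}\Theta=(4/q)^{q/2}$. Hence

$$\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta_{j\ell}}\ge-\frac12\sum_{i=1}^q\log\frac{\pi\mathrm e\,q\lambda_i}2 .$$

Since $\operatorname{tr}\Sigma\le1$ and $\log a\le a/\mathrm e$, the logarithms with $i<k$ sum to at most $2q$. There are at least $q/2$ indices $i\ge k$, and for each of them $\pi\mathrm e\,q\lambda_i/2\le\pi\mathrm e\,q\sigma^2/2\le\varepsilon$. The right-hand side is therefore at least

$$\tfrac q4\log(1/\varepsilon)-q\ge\tfrac q8\log(1/\varepsilon).$$

The log-volume ratio is nonnegative. By (16) and Markov's inequality, a block $j<J$ is not good with probability at most

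$$\frac{1.6\cdot10^6\,j}{q^{3/2}\log(1/\varepsilon)}\le0.1 .$$

So the event $\mathcal A_j$, that block $j$ is good and (18) holds, has probability at least $0.4$.

**A second experiment.** Fix $j$. In the second experiment the true parameter is called $\tilde\theta$ and is again uniform on $\Theta$. The signal follows the rule above before block $j$. In block $j$ it uses the true parameter in (17) in place of a fresh sample, and afterwards it is zero. For each value of the true parameter this is a causal signal. The probability of a violation in this experiment is therefore at most $1/4$.

Add to this experiment an auxiliary posterior sample $\theta$, drawn at the start of block $j$. In both experiments, $\theta$ and $\tilde\theta$ are independent posterior samples given $H_{j\ell}$. The tuple consisting of $H_{j\ell}$, $\theta$, $\tilde\theta$ and the filter's random seed thus has the same law in both. Condition on a value of this tuple in $\mathcal A_j$, and put $u^*:=1+r^\top\theta$.

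The observations in block $j$ are independent and uniform on $[u^*-2,u^*]$ in the first experiment. In the second, this interval is shifted up by $\gamma$. Both densities equal $1/2$ on the overlap $\mathcal O:=[u^*-2+\gamma,u^*]$.

For $0\le i<\ell$, let $p_i$ be the probability that the first $i$ observations of the block lie in $\mathcal O$ and the next input exceeds $u^*+\varepsilon$. This number is the same in both experiments.

In the second experiment, a violation occurs if the first $i$ observations lie in $\mathcal O$, the next input is at most $u^*+\varepsilon$, and the next observation lies in $(u^*+\varepsilon,u^*+\gamma]$. These events are disjoint for different $i$. By (18), their total probability is

$$\sum_{i<\ell}\Big[\Big(1-\frac\gamma2\Big)^i-p_i\Big]\frac{\gamma-\varepsilon}2\ge\Big(1-\frac\varepsilon\gamma\Big)\big(1-\mathrm e^{-\gamma\ell/2}\big)-\frac\gamma2\sum_ip_i\ge0.8-10^7\varepsilon\sum_ip_i .$$

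Let $N^{(j)}$ count the steps of block $j$ with $\Delta_t>\varepsilon$ in the first experiment. Its conditional mean is at least $\sum_ip_i$. Averaging over $\mathcal A_j$ gives

$$\tfrac14\ge0.4\cdot0.8-10^7\varepsilon\,\mathbb EN^{(j)}.$$

Hence $\mathbb EN^{(j)}\ge7\cdot10^{-9}/\varepsilon$. Summing over the $J$ blocks proves (i). ∎

### D.2 Proof of part (ii)

**The regressor.** Partition the unit sphere of $\mathbb R^q$ into finitely many Borel cells of diameter at most $1/(4q)$, and choose a point $v_j$ in each. Divide $[-1,1]$ into intervals with lengths proportional to the measures of the cells. On the $j$-th interval let $\psi=b_jv_j$, where $b_j$ is a smooth bump supported inside the interval, with values in $[0,1]$ and average at least $1/2$.

Let $E\ni0$ be a convex body and $R:=\max_{e\in E}\|e\|$. Its support function is nonnegative and $R$-Lipschitz. For $v$ uniform on the sphere, the mean $\mathcal M$ of the support function satisfies $\mathcal M\ge\frac R2\mathbb E|v[1]|\ge R/(2q)$. For $\xi$ uniform on $[-1,1]$, Urysohn's inequality therefore gives

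$$\mathbb E\max_{e\in E}\psi(\xi)^\top e\ge\frac12\Big(\mathcal M-\frac R{4q}\Big)\ge\frac{\mathcal M}4\ge\frac14\operatorname{vrad}E. \tag{19}$$

**Reduction to volume.** A filter with risk zero must use $u_t\ge1+\max_{\theta'\in\Theta_t}r_t^\top\theta'$ almost surely. Otherwise the uniform posterior would give a violation positive probability. For $t\ge1$, the state $\xi_t$ is independent of $(\theta,\Theta_t)$. Applying (19) to $E=\Theta_t-\theta$ gives

$$\mathbb E\Delta_t\ge\tfrac14\,\mathbb E\operatorname{vrad}\Theta_t .$$

**The volume bound.** Let $\theta^\circ:=\theta+\tau\nu$, where $\nu$ is an independent standard Gaussian vector and $\tau:=q/t$. The prior covariance is $I/(3q)$, and $y_i-r_i^\top\theta^\circ=-w_i-\tau r_i^\top\nu$. The regressors are independent of $(\theta,\nu)$ and of the $w_i$. The Gaussian entropy bound and Lemma 2 give

$$\mathrm I(\theta;H_t)\le\mathrm I(\theta;\theta^\circ)+\mathrm I(\theta;H_t\mid\theta^\circ)\le\frac q2\log\Big(1+\frac{t^2}{3q^3}\Big)+\frac{5q}4 .$$

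The unit ball has volume at most $(2\pi\mathrm e/q)^{q/2}$, so $\operatorname{vrad}\Theta\ge2/\sqrt{2\pi\mathrm e}$. By (16) and Jensen's inequality, for $t\ge q^{3/2}$,

$$\mathbb E\Delta_t\ge\frac{\mathrm e^{-5/4}}{2\sqrt{2\pi\mathrm e}}\Big(1+\frac{t^2}{q^3}\Big)^{-1/2}\ge\frac{q^{3/2}}{50\,t}.$$

For $T\ge4q^{3/2}$, the sum of $1/t$ over $\lceil q^{3/2}\rceil\le t<T$ is at least $\frac12\log(T/q^{3/2})$. This proves (ii). ∎
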